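# Sequential Test for Convexity at a Nearly Parametric Rate in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests of convexity for a regression function $f:[0,1]^d\to[0,1]$ observed with Gaussian errors, when the design points may be chosen one after another. For every fixed $d$ we construct a test whose separation rate in $L_2$ is $(\log n)^2/\sqrt n$, and we show that no sequential design can improve on $\sqrt{\log n/n}$. No smoothness is assumed under either hypothesis. The dimension enters only through constants, which are very large. The result also covers constraints on the gradient, such as "increasing and convex", and a tolerance in supremum norm under the null. Without noise, $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ evaluations suffice to detect an $L_1$ distance $\varepsilon$ in any fixed dimension.

**Keywords:** Convexity, Nonparametric hypothesis testing, Sequential design, Separation rate, Property testing.

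## 1 Introduction

Convexity is imposed on cost functions and on response surfaces, and many optimization methods take it for granted. Methods that rely on it can mislead when it fails, so one would like to test it first. In laboratory and simulation experiments the statistician also controls the covariates. This paper determines, up to logarithmic factors, how much that control is worth.

Let $\Omega=[0,1]^d$ and let $f:\Omega\to[0,1]$ be a Borel function. We observe

$$Y_t=f(X_t)+\epsilon_t,\qquad \epsilon_t\overset{iid}{\sim}\mathcal N(0,\sigma^2),\qquad t=1,\dots,n, \tag{1}$$

where $\sigma\ge0$ is known. Each $X_t\in\Omega$ may depend on the earlier observations and on an independent randomization. Fix a closed set $\Gamma\subset\mathbb R^d$ containing $0$. Let $\mathcal F$ be the set of convex functions $\Omega\to[0,1]$ whose gradient belongs to $\Gamma$ almost everywhere. We test

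$$H_0:f\in\mathcal F\quad\text{versus}\quad H_1:f\notin\mathcal F. \tag{2}$$

The choice $\Gamma=\mathbb R^d$ gives convexity, and $\Gamma=[0,\infty)^d$ gives increasing convex functions.

Tests of shape have mostly been studied for a given design. Frequentist procedures include those of Dümbgen and Spokoiny (2001), Baraud et al. (2005) and Fang and Seo (2021). Juditsky and Nemirovski (2002) show, for univariate Hölder signals in white noise, that such tests can be as hard as estimating the signal, up to logarithms. Salomond (2013, 2018) tests monotonicity through the posterior probability of a slightly enlarged null; see also Scott et al. (2015) and Chakraborty and Ghosal (2021). Jian and Henderson (2020) compute sequentially the posterior probability of convexity on a fixed finite set of points.

Chosen designs without noise are the subject of property testing. For convexity in $L_1$ and in constant dimension, the best bound known to us is $O(\varepsilon^{-d/2}+\varepsilon^{-1})$ evaluations, due to Berman et al. (2014) for functions on a grid. Belovs et al. (2020) treat the Hamming distance.

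Salomond (2013) ends by proposing to extend his test to convexity with piecewise linear submodels. We take up this question in $d$ variables and ask for the smallest possible separation rate. With a sequential design, its exponent turns out not to depend on $d$.

### 1.1 The approach by estimation

A design fixed in advance suffers from the dimension. Given any $n$ points, put small tents in the empty cells of a grid. This gives a Lipschitz function that equals $1/2$ at all the points and lies at $L_2$ distance of order $n^{-1/d}$ from every convex function.

Choosing the design does not rescue tests that first estimate $f$. Sequential sampling does not improve estimation rates over Hölder classes (Castro et al., 2005). Moreover, approximating a convex function within $\rho$ can take of order $\rho^{-d/2}$ affine pieces (see Dudley, 1974), so a piecewise linear submodel has too many parameters to fit.

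Testing along uniformly random lines is also inefficient. For a unit vector $e$, the function $\|x\|_2^2-(1+\rho)\langle e,x\rangle^2$ is at distance of order $\rho$ from convexity. Yet it is concave only along a fraction of order $\rho^{(d-1)/2}$ of the directions. Rademacher and Vempala (2004) study a related obstacle for convex sets.

### 1.2 An alternative approach

Following Salomond (2013), we allow a tolerance under the null. Put

$$\tilde d(f,\mathcal F)=\inf_{g\in\mathcal F}\sup_{x\in\Omega}|f(x)-g(x)|,\qquad d_r(f,\mathcal F)=\inf_{g\in\mathcal F}\|f-g\|_{L_r(\Omega)}.$$

For $\tau$ a fixed fraction of $\rho$, we test

$$H_0^a:\tilde d(f,\mathcal F)\le\tau\quad\text{versus}\quad H_1^a:d_r(f,\mathcal F)\ge\rho. \tag{3}$$

Our idea is to define a random function $g$ which belongs to $\mathcal F$ whatever $f$ is, but never to compute all of it. The function $g$ is a supremum of affine functions, organized in a hierarchy of slopes. When $f$ is convex, we can verify that $g(y)$ is close to $f(y)$ at a random point $y$ by inspecting a polylogarithmic number of slopes. When $f$ is far from $\mathcal F$, it is far from $g$, and some verification fails.

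Several ingredients have precedents.

- Local access to a corrected object is the idea behind the filters of Saks and Seshadhri (2010) and Chazelle and Seshadhri (2011).
- Our hierarchy is a randomized, dual relative of the hierarchies of Macbeath regions that Arya et al. (2017) and Abdelkader and Mount (2018) build for a known convex body.
- Lemma 2 is in the spirit of the economic cap covering of Bárány and Larman (1988). Its proof uses the exponential family behind the entropic barrier of Bubeck and Eldan (2019).
- The probe of Section 2.3 is a cutting method in the tradition of Nemirovski and Yudin (1983) and Agarwal et al. (2013).

The new point is that such a hierarchy can be explored on demand from noisy values, and that it certifies closeness to a convex function when $f$ is arbitrary.

Section 2 gives the test and the theorems, and Section 3 discusses their limits. The proofs are in the appendices.

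## 2 Construction of the test

We write $|K|$ for the volume of a set $K$, and $w_K(u)=\max_{x,x'\in K}\langle u,x-x'\rangle$ for its width in the direction $u$. The test takes as input $n$, a separation $\rho\in(0,1]$, an exponent $r\in[1,\infty)$ and an error level $\beta$. It uses two numbers $\Delta$ and $\Lambda$, of order $n^2$ and $\log n$, which are specified in Section 2.3.

### 2.1 The testing procedure

Let $\delta_j=2^{-j}\Delta$, and let $J$ be the first index with $\delta_J\le\rho/24$. An *estimate of accuracy $\delta$* at $x$ is the mean $\hat f(x)$ of

$$m(\delta)=1+\lfloor16\sigma^2\delta^{-2}\log n\rfloor$$

new observations at $x$. We call it *good* if $|\hat f(x)-f(x)|\le\delta/2$. Given the past, it fails to be good with probability at most $2n^{-2}$.

**Nodes.** Let $Q=\{q\in\mathbb R^d:\|q\|_1\le\Delta\}$. Draw a Poisson process $\Pi$ of unit intensity on $Q\times(0,\infty)$. For $1\le j\le J$, a *node* of level $j$ is a triple $v=(q,s,j)$ with $(q,s)\in\Pi$. We call $q$ its slope. There is one node of level $0$, the root, and its slope is $0$.

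To *open* a node is to run the probe of Section 2.3 with slope $q$ and accuracy $\delta_j$. The probe returns a convex body $K_v\subset\Omega$ and a number $t_v$. For convex $f$, the number $t_v$ approximates the minimum of $f-\langle q,\cdot\rangle$, and $K_v$ approximates the region where this minimum is attained within $\delta_j$. A node is opened at most once, and the result is stored.

With $z_v$ the centroid of $K_v$, define

$$E_v=\{u:w_{K_v}(u)\le\delta_j/2\},\qquad U_v(x)=t_v+\langle q,x\rangle+\max_{u\in E_v}\langle u,x-z_v\rangle+3\delta_j. \tag{4}$$

For $j<J$, the *children* of $v$ are the nodes $(q',s',j+1)$ such that

$$q'\in q+E_v,\qquad s'\le\Lambda/|E_v|. \tag{5}$$

They are almost surely finite in number. A node may have several parents.

A *path* is a sequence $v_0,\dots,v_i$ that starts at the root and in which each node is a child of the preceding one. An affine function $\ell$ is *admissible* along this path if its slope belongs to $\Gamma$ and, on $\Omega$,

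$$\ell\le1\qquad\text{and}\qquad \ell\le U_{v_j}-10\delta_i\quad\text{for all }0\le j\le i. \tag{6}$$

**Checking a point.** To check $y\in\Omega$ at level $k\le J$, form an estimate $\hat f(y)$ of accuracy $\delta_k$. Call a node *active* if $U_v(y)\ge\hat f(y)$. Visit the root. Then, for $j=0,\dots,k-1$, visit all the children of the visited active nodes of level $j$. Nodes are opened when first visited. The point *passes* if both of the following hold.

**P1** Every visited node $v$, of level $j$ say, satisfies $U_v(y)\le\hat f(y)+10\delta_j+\delta_k$.

**P2** Some affine function $\ell$, admissible along a path $v_0,\dots,v_k$ of visited nodes, satisfies $\ell(y)\ge\hat f(y)-11\delta_k$.

**The test.** For each $k\le J$ with $\delta_k\le1$, draw

$$N_k=\left\lceil2\log(4/\beta)\,(24\delta_k/\rho)^r\right\rceil$$

independent uniform points of $\Omega$ and check them at level $k$. If the procedure requests more than $n$ observations, stop and set $\phi_n=1$. Otherwise set $\phi_n=0$ if all the points pass, and $\phi_n=1$ if not.

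### 2.2 Theoretical results

Define

$$\rho_n=\left(\frac{\log^4n}{n}\right)^{1/\max(r,2)}\ \text{ if }\sigma>0,\qquad \rho_n=\left(\frac{\log^3n}{n}\right)^{1/r}\ \text{ if }\sigma=0.$$

All suprema below are over Borel functions $f:\Omega\to[0,1]$.

**Theorem 1** *Fix $d\ge1$, $r\in[1,\infty)$, $\sigma\ge0$ and $\beta\in(0,1)$. There exist $M$ and $n_0$, depending only on these four numbers, such that for all $n\ge n_0$, all $\rho\in[M\rho_n,1]$ and all closed $\Gamma\ni0$,*

$$\sup_{\tilde d(f,\mathcal F)\le\rho/200}\mathrm E_f(\phi_n)\le\beta,\qquad \sup_{d_r(f,\mathcal F)\ge\rho}\mathrm E_f(1-\phi_n)\le\beta. \tag{7}$$

For $r=2$ the rate is $(\log n)^2/\sqrt n$ in every fixed dimension. The null contains functions with flat parts, kinks and unbounded slopes, and the alternative need not be continuous. For $\sigma=0$ and $r=1$, the theorem gives the bound $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ stated in the abstract.

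The next result shows that the exponents are optimal. It also shows that, with noise, a logarithmic factor is unavoidable in $L_2$.

**Theorem 2** *Fix $d$, $r$ and $\sigma$ as above. Consider any sequential design with $n$ observations, and any test which rejects with probability at most $1/4$ at $f\equiv1/2$ and with probability at least $3/4$ whenever $d_r(f,\mathcal F)\ge\rho$. There is $c=c(r,\sigma)>0$ such that, for $n$ large enough:*

1. *$\rho\ge cn^{-1/r}$;*
2. *$\rho\ge cn^{-1/2}$ if $\sigma>0$;*
3. *$\rho\ge c\sqrt{\log n/n}$ if $\sigma>0$ and $r=2$.*

Theorem 1 is proved in Appendix A, along the following lines. Let $g$ be the positive part of the supremum of all admissible affine functions, including those attached to nodes that are never opened. Then $g\in\mathcal F$. By (6), an inactive node rules out all the paths through it, so a point that passes has $f(y)$ close to $g(y)$. This gives the power.

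For convex $f$, a node is active only if $y$ lies in the region where the supporting plane of slope $q$ nearly touches $f$. The larger this region, the smaller the set $E_v$ of slopes that the node represents. Lemma 2 shows that, after summing over slopes, a uniform point meets only $O(\log n)$ nodes per level on average. The budget is therefore rarely exhausted under the null.

### 2.3 A choice for the probe and the constants

Set

$$b=3\cdot2^d+2,\qquad \kappa=\frac1{2b(4db)^d},\qquad C_1=\frac{d\,7^d}{\kappa},\qquad \theta=\frac1{12C_1},$$

$$\Delta=dn^2/\theta,\qquad \Lambda=3(3/\theta)^d\log n,\qquad I=1+\left\lceil d\log_2\frac{1+\Delta}{\delta_J}\right\rceil.$$

Every convex body $K$ has a finite set $G_K$ of interior points, of cardinality bounded in terms of $d$, such that

$$\left|\frac{\#(G_K\cap A)}{\#G_K}-\frac{|A|}{|K|}\right|\le\kappa\qquad\text{for all convex }A\subset K. \tag{8}$$

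Indeed, by John's theorem we may assume, after an affine map, that $K$ lies between concentric balls of radii $1$ and $d$. The boundary of any convex $A\subset K$ then meets $O(h^{1-d})$ cells of a grid of mesh $h$. The grid points interior to $K$ satisfy (8) once $h$ is small enough in terms of $d$.

The probe with slope $q$ and accuracy $\delta$ starts from $K=\Omega$ and repeats the following round.

1. At each $x\in G_K$, form an estimate of accuracy $\delta$ and put $\hat F(x)=\hat f(x)-\langle q,x\rangle$.
2. Let $t_1$ and $t_2$ be the smallest values of $t$ for which the proportion of $G_K$ with $\hat F\le t$ is at least $2\kappa$ and at least $(b-1)\kappa$, respectively.
3. If $t_2-t_1\le3\delta$, or if this is round $I$, return $K$ and $t_1$.
4. Otherwise let $A$ be the convex hull of $\{x\in G_K:\hat F(x)\le t_1\}$ and let $a$ be its centroid. Replace $K$ by $K\cap\{a+db(A-A)\}$.

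By (8) we have $|A|\ge\kappa|K|$, and the new set contains $A$. The probe is thus well defined for every $f$. It uses $O(I)$ estimates, all at interior points of $\Omega$.

## 3 Discussion

With a sequential design, testing convexity of a bounded regression function in fixed dimension is, up to logarithms, as easy as testing a single parameter. Estimating the function remains subject to the curse of dimensionality. As in Salomond (2013), the test works at many resolutions, each with its own threshold, and it tolerates small departures from the null in supremum norm. It is not a Bayes rule, although Theorem 2 applies to Bayesian designs and tests as well.

The result concerns rates only. Our constants grow faster than exponentially in $d$, and we do not propose the procedure for practical use as it stands. In $L_2$, a factor $(\log n)^{3/2}$ separates the two theorems. We do not know whether a randomized design chosen before any observation can reach the same exponent. Nor do we know whether the tolerance in (3) can be measured in $L_2$.

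## A Proof of Theorem 1

Throughout, $C$ denotes a constant depending only on $d$, $r$ and $\beta$. Since $\rho\ge1/n$, both $J$ and $I$ are at most $C\log n$. Also $\delta_J>\rho/48$. At most $n$ estimates are completed, so all of them are good with probability at least $1-2/n$.

Let $f_0:\Omega\to[0,1]$ be continuous and convex. For $q\in\mathbb R^d$ and $\delta>0$, define

$$T_q(x)=\langle q,x\rangle+\min_\Omega\{f_0-\langle q,\cdot\rangle\},\qquad D_q=f_0-T_q\ge0,$$

$$S(q,\delta)=\{x\in\Omega:D_q(x)\le\delta\},\qquad B(q,\delta)=\{u:w_{S(q,\delta)}(u)\le\delta\}.$$

Thus $T_q$ is the supporting affine function of slope $q$. The set $S(q,\delta)$ is a convex body, and $B(q,\delta)$ is a symmetric convex body. The following three lemmas are proved in Appendix B.

**Lemma 1** *Let $z$ be a minimizer of $D_q$.*

*(a) For $\lambda\ge1$, we have $S(q,\lambda\delta)\subset z+\lambda(S(q,\delta)-z)$ and $B(q,\delta)\subset B(q,\lambda\delta)\subset\lambda B(q,\delta)$.*

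*(b) If $p-q\in\frac12B(q,\delta)$, then for all $x\in\Omega$,*

$$|\langle p-q,x-z\rangle|\le\tfrac12\{\delta+D_q(x)\},\qquad D_p(x)\le\tfrac32D_q(x)+\delta,$$

*and $\frac13B(q,\delta)\subset B(p,\delta)\subset3B(q,\delta)$.*

**Lemma 2** *There is a constant $C_d$, depending only on $d$, such that for all $f_0$ and all $\delta>0$,*

$$\int_{\mathbb R^d}\frac{|S(q,\delta)|}{|B(q,\delta)|}\,dq\le C_d.$$

**Lemma 3** *Let $v$ be a node of slope $q$ and level $j$, and put $\delta=\delta_j$. Suppose that every estimate used to open $v$ is within $\delta$ of the corresponding value of $f_0$. Then*

$$\frac1{2C_1}B(q,\delta)\subset E_v\subset\frac12B(q,\delta), \tag{9}$$

*and on $\Omega$, for every $p\in q+E_v$,*

$$T_p+\delta\le U_v\le f_0-\tfrac12D_q+10\delta. \tag{10}$$

### Error under $H_0^a$

Suppose $\tilde d(f,\mathcal F)\le\rho/200$. Choose $f_0\in\mathcal F$ with $\sup|f-f_0|\le\delta_J/2$. A bounded convex function on a polytope agrees in the interior with a continuous convex function on the whole polytope (Gale et al., 1968). Almost surely all design points are interior, so we may take $f_0$ continuous. A good estimate of accuracy $\delta_j$ is then within $\delta_j$ of $f_0$, and Lemma 3 applies.

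*Step 1: the budget.* Assume that all completed estimates are good, and consider a check of $y$ at level $k$. Let $v=(q,s,j)$ be an active node with $j<k$. By (10),

$$f_0(y)-\delta_k\le\hat f(y)\le U_v(y)\le f_0(y)-\tfrac12D_q(y)+10\delta_j,$$

so that $D_q(y)\le22\delta_j$. Let $(q',s',j+1)$ be a child of $v$. By (9), $q'-q\in\frac12B(q,\delta_j)$. Lemma 1 and (9) then give

$$D_{q'}(y)\le34\delta_j=68\delta_{j+1},\qquad E_v\supset\frac1{6C_1}B(q',\delta_j)\supset\frac1{6C_1}B(q',\delta_{j+1}).$$

The same holds for the children of the root. By (5), every visited node of level $j\ge1$ therefore comes from a point of

$$\mathcal V_j(y)=\left\{(q,s)\in\Pi:\ y\in S(q,68\delta_j),\ s\le\frac{(6C_1)^d\Lambda}{|B(q,\delta_j)|}\right\}.$$

This set depends only on $f_0$, $\Pi$ and $y$. Since $y$ is uniform and independent of $\Pi$, Lemmas 1(a) and 2 give

$$\mathrm E\,\#\mathcal V_j(y)\le(6C_1)^d\Lambda\int_Q\frac{68^d|S(q,\delta_j)|}{|B(q,\delta_j)|}\,dq\le C\log n.$$

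Opening a node of level $j$ takes at most $C\,m(\delta_j)\log n$ observations. Put $\#\mathcal V_0(y)=1$. As long as the completed estimates are good, the number of observations requested is at most

$$Z=\sum_{\text{checks }(y,k)}\Big\{m(\delta_k)+C\log n\sum_{j\le k}m(\delta_j)\,\#\mathcal V_j(y)\Big\}.$$

Now $\sum_{j\le k}m(\delta_j)\le C(1+\sigma^2\delta_k^{-2})\log n$ and $N_k\le C(\delta_k/\rho)^r$. Summing over the levels with $\rho/48<\delta_k\le1$, we obtain

$$\mathrm E Z\le C\log^3n\,\big\{\rho^{-r}+\sigma^2\rho^{-\max(r,2)}\log n\big\}.$$

For $\rho\ge M\rho_n$ and $M$ large enough, this is at most $\beta n/2$. Hence $Z\le n$ with probability at least $1-\beta/2$. The same choice of $M$ ensures that there are at most $n$ check points.

*Step 2: slopes near the gradient.* With probability at least $1-2d/n$, every check point $y$ is at distance at least $n^{-2}$ from the boundary of $\Omega$. Almost surely $p=\nabla f_0(y)$ exists and belongs to $\Gamma$. Since $0\le f_0\le1$, we then have $\|p\|_1\le dn^2=\theta\Delta$.

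Fix such a point and put $B_j=B(p,\delta_j)$. We have $D_p\le1+\|p\|_1\le\Delta$, so $S(p,\Delta)=\Omega$ and $B_0=Q$. By Lemma 1(a) the sets $B_j$ decrease, so $p+\theta B_j\subset Q$. The set

$$(p+\theta B_j)\times\big(0,\,3^{-d}\Lambda/|B_j|\big]$$

has measure $3\log n$. It therefore contains a point $(q_j,s_j)$ of $\Pi$, except with probability $n^{-3}$. With probability at least $1-Jn^{-2}$, this holds for all check points and all $1\le j\le J$.

*Step 3: all the points pass.* Assume that all completed estimates are good, that $Z\le n$, and that the events of Step 2 occur. The budget is then never exceeded. Consider a check $(y,k)$. Condition P1 follows from (10) and $f_0(y)\le\hat f(y)+\delta_k$.

For P2, let $v_0$ be the root, with $q_0=0\in p+\theta B_0$, and let $v_j=(q_j,s_j,j)$. We show by induction that $v_0,\dots,v_k$ is a path of visited nodes. Suppose $v_j$ is visited. Since $q_j-p\in\theta B_j$, Lemma 1(b) and (9) give

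$$2\theta B_j=\frac1{6C_1}B_j\subset E_{v_j}\subset\frac32B_j.$$

In particular $p\in q_j+E_{v_j}$. By (10),

$$U_{v_j}\ge T_p+\delta_j\quad\text{on }\Omega. \tag{11}$$

As $T_p(y)=f_0(y)$ and $\delta_j\ge\delta_k$, the node $v_j$ is active.

If $j<k$, then $q_{j+1}-q_j\in2\theta B_j\subset E_{v_j}$. Moreover $E_{v_j}\subset\frac32B_j\subset3B_{j+1}$, so $s_{j+1}\le\Lambda/|E_{v_j}|$. Thus $v_{j+1}$ is a child of $v_j$ and is visited, which completes the induction.

By (11), the affine function $\ell=T_p-10\delta_k$ is admissible along this path. It satisfies $\ell(y)=f_0(y)-10\delta_k\ge\hat f(y)-11\delta_k$, which is P2.

Altogether, $\mathrm E_f(\phi_n)\le\beta/2+(2+2d)/n+Jn^{-2}\le\beta$ for $n\ge n_0$.

### Error under $H_1^a$

Let $f$ be arbitrary. Attach to each node its own infinite sequence of independent errors, to be used if that node is opened. Use separate errors for the estimates $\hat f(y)$ at the check points. Each error is used at most once, in an order determined by the past, so the law of the experiment is unchanged.

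Now $K_v$, $t_v$, $U_v$ and the children are defined for all nodes, opened or not, and they are independent of the check points. Put

$$g=\max\big(0,\ \sup\{\ell:\ \ell\text{ is admissible along some path}\}\big).$$

This function is convex with values in $[0,1]$. It is a supremum of affine functions with slopes in $\Gamma$. At an interior point, the slopes of a maximizing sequence are bounded, and any limit of them is a subgradient. Since $\Gamma$ is closed, $\nabla g\in\Gamma$ wherever the gradient exists. Hence $g\in\mathcal F$.

We claim that if $y$ passes at level $k$ and $\hat f(y)$ is good, then

$$|f(y)-g(y)|\le12\delta_k. \tag{12}$$

Condition P2 gives $g(y)\ge\hat f(y)-11\delta_k$. For the upper bound, let $\ell$ be admissible along any path $v_0,\dots,v_i$. Let $j$ be the first index such that $v_j$ is inactive or $j=\min(i,k)$. Then $v_j$ is visited. If it is inactive, $\ell(y)\le U_{v_j}(y)<\hat f(y)$. Otherwise $j=i$ or $j=k$, and (6) and P1 give

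$$\ell(y)\le\hat f(y)+10(\delta_j-\delta_i)+\delta_k\le\hat f(y)+11\delta_k.$$

Since $f(y)\ge0$, the claim follows.

Suppose now that $d_r(f,\mathcal F)\ge\rho$. Put $h=|f-g|\le1$ and $\pi_k=|\{h>12\delta_k\}|$. If $h(x)>12\delta_J$, the first index $k$ with $h(x)>12\delta_k$ satisfies $\delta_k\le1$ and $h(x)\le24\delta_k$. Therefore, summing over the levels at which points are checked,

$$\rho^r\le\int_\Omega h^r\le(\rho/2)^r+\sum_k(24\delta_k)^r\pi_k.$$

It follows that $\sum_kN_k\pi_k\ge\log(4/\beta)$. Conditionally on $g$, all the check points satisfy (12) with probability at most $\exp(-\sum_kN_k\pi_k)\le\beta/4$. Thus $\mathrm E_f(1-\phi_n)\le\beta/4+2/n\le\beta$ for $n\ge n_0$. ∎

## B Proof of Lemmas 1, 2 and 3

We use two classical inequalities for convex bodies in $\mathbb R^d$ (see Schneider, 2014). The Rogers–Shephard inequality gives $|A-A|\le4^d|A|$. If $A$ is symmetric with polar $A^\circ$, John's theorem gives $|A||A^\circ|\ge c_d$ for some $c_d>0$.

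### B.1 Proof of Lemma 1

If $D_q(x)\le\lambda\delta$, convexity gives $D_q(z+(x-z)/\lambda)\le\delta$. This is the first inclusion in (a). It implies $w_{S(q,\delta)}\le w_{S(q,\lambda\delta)}\le\lambda w_{S(q,\delta)}$, which gives the other two.

For (b), put $u=p-q$ and $\lambda=1+D_q(x)/\delta$. Both $z$ and $z+(x-z)/\lambda$ belong to $S(q,\delta)$. Hence

$$|\langle u,x-z\rangle|\le\lambda\,w_{S(q,\delta)}(u)\le\tfrac12\{\delta+D_q(x)\}.$$

Let $H(x)=D_q(x)-\langle u,x-z\rangle$, so that $D_p=H-\min H$. The last bound and $H(z)=0$ give $-\delta/2\le\min H\le0$. Therefore

$$\tfrac12D_q-\tfrac12\delta\le D_p\le\tfrac32D_q+\delta.$$

In particular $S(p,\delta)\subset S(q,3\delta)$ and $S(q,\delta)\subset S(p,3\delta)$. By (a), the widths of $S(p,\delta)$ and $S(q,\delta)$ are within a factor $3$ of each other in every direction. This proves the last assertion. ∎

### B.2 Proof of Lemma 2

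Write $S=S(q,\delta)$. Since $B(q,\delta)=\delta(S-S)^\circ$, we have $|B(q,\delta)|\ge c_d4^{-d}\delta^d/|S|$. It is thus enough to prove

$$\int_{\mathbb R^d}|S(q,\delta)|^2\,dq\le e^2(2\pi e)^d\,\delta^d. \tag{13}$$

Let $\mu_q$ be the probability on $\Omega$ with density proportional to $\exp(-D_q/\delta)$, and let $\Sigma_q$ be its covariance matrix. The mean of $\mu_q$ is the gradient of the smooth, strictly convex function

$$q\mapsto\delta\log\int_\Omega\exp\big\{(\langle q,x\rangle-f_0(x))/\delta\big\}\,dx,$$

whose Hessian is $\Sigma_q/\delta$. This gradient maps $\mathbb R^d$ injectively into $\Omega$. The change of variables formula gives

$$\delta^{-d}\int_{\mathbb R^d}\det\Sigma_q\,dq\le|\Omega|=1.$$

On the other hand, the density of $\mu_q$ is at most $e/|S|$, so its entropy is at least $\log(|S|/e)$. The Gaussian law maximizes entropy for a given covariance, so this entropy is at most $\frac12\log\{(2\pi e)^d\det\Sigma_q\}$. Hence $|S|^2\le e^2(2\pi e)^d\det\Sigma_q$, and (13) follows. ∎

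### B.3 Proof of Lemma 3

We first note that, for convex bodies $A\subset L$,

$$|L|\le\lambda|A|\quad\Longrightarrow\quad L-L\subset d\lambda(A-A). \tag{14}$$

For $d=1$ this is clear. For $d\ge2$, fix a direction. Let $c_A$ and $c_L$ be the lengths of the longest chords in that direction, and let $P_A\le P_L$ be the volumes of the projections along it. Then $|A|\le c_AP_A$. The chord length of $L$ is concave on its projection, so $|L|\ge c_LP_L/d$. Thus $c_L\le d\lambda c_A$. These lengths are the radial functions of $L-L$ and $A-A$, which proves (14).

Write $S=S(q,\delta)$, and let $z\in S$ minimize $D_q$. For the analysis of the probe, subtract $\min\{f_0-\langle q,\cdot\rangle\}$ from $\hat F$, $t_1$ and $t_2$. Then $|\hat F-D_q|\le\delta$ on $G_K$, and $t_1\ge-\delta$.

*Rounds with a cut.* Suppose $S\subset K$ and $t_2-t_1>3\delta$. The convex set $L=\{x\in K:D_q(x)\le t_1+2\delta\}$ contains both $S$ and $A$. Points of $G_K\cap L$ have $\hat F\le t_1+3\delta<t_2$, so their proportion is less than $(b-1)\kappa$. By (8),

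$$|L|\le b\kappa|K|\le b|A|.$$

By (14), the new body contains $L$, and hence $S$. Its volume is at most $(4db)^d|A|\le(4db)^db\kappa|K|=|K|/2$.

Since $S(q,1+\Delta)=\Omega$, Lemma 1(a) gives $|S|\ge\{\delta_J/(1+\Delta)\}^d>2^{-I}$. The inequality $t_2-t_1>3\delta$ therefore cannot hold in $I$ successive rounds. The probe ends with $S\subset K$ and $t_2\le t_1+3\delta$.

*The last round.* By (8), the set $\{x\in K:D_q(x)\le t_2+\delta\}$ has volume at least $(b-2)\kappa|K|=3\cdot2^d\kappa|K|$. Shrink it by a factor $1/2$ towards $z$. The result is a convex subset of $K$ of volume at least $3\kappa|K|$, on which $D_q\le(t_2+\delta)/2$. By (8), it contains a proportion at least $2\kappa$ of $G_K$. Therefore

$$t_1\le(t_2+\delta)/2+\delta\le t_1/2+3\delta,$$

that is, $t_1\le6\delta$. In the original normalization,

$$T_q-\delta\le t_v+\langle q,\cdot\rangle\le T_q+6\delta. \tag{15}$$

The convex hull of $\{x\in G_K:\hat F(x)\le t_1\}$ lies in $S(q,7\delta)$ and has volume at least $\kappa|K|$. Hence $|K|\le7^d|S|/\kappa$. By (14), $w_S\le w_{K_v}\le C_1w_S$, which gives (9).

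*The bounds on $U_v$.* Both $z$ and $z_v$ belong to $K_v$, so $|\langle u,z-z_v\rangle|\le\delta/2$ for all $u\in E_v$. Let $p=q+u$ with $u\in E_v$. Since $T_p(z)\le f_0(z)=T_q(z)$, (15) gives

$$T_p(x)\le T_q(x)+\langle u,x-z\rangle\le t_v+\langle q,x\rangle+\langle u,x-z_v\rangle+\tfrac32\delta\le U_v(x)-\delta.$$

Conversely, (9) and Lemma 1(b) give $\langle u,x-z_v\rangle\le\frac12D_q(x)+\delta$ for all $u\in E_v$. With (15),

$$U_v\le T_q+\tfrac12D_q+10\delta=f_0-\tfrac12D_q+10\delta.$$

This proves (10). ∎

## C Proof of Theorem 2

We compare the constant function with rare perturbations of unknown height. Related problems for a rare biased coin are studied by Jamieson et al. (2016). We may assume that $\rho$ is smaller than any given constant.

Cut $\Omega$ into $N$ equal slabs along the first coordinate. Let $\psi_i$ equal $1$ on the middle third of slab $i$, equal $-1$ on its outer thirds, and vanish elsewhere. For $\delta\le1/2$ such that $a=6(\rho/\delta)^r\le1/2$, consider the prior

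$$f=\tfrac12+\delta\sum_{i=1}^N\xi_i\psi_i,\qquad \xi_i\overset{iid}{\sim}\mathrm{Bernoulli}(a).$$

Let $x$ be in the middle third of a slab with $\xi_i=1$, and let $x^\pm$ be its translates by $\pm1/(3N)$ in the first coordinate. Then $f(x)-\frac12\{f(x^-)+f(x^+)\}=2\delta$. Any convex function therefore differs from $f$ by at least $\delta$ at one of these three points. This gives $d_r(f,\mathcal F)^r\ge\delta^r\sum_i\xi_i/(3N)$.

Take $N$ so large that $\sum_i\xi_i\ge aN/2$ with probability at least $7/8$, for each of the finitely many values of $\delta$ used below. On that event $d_r(f,\mathcal F)\ge\rho$. Let $P_0$ be the law of the experiment under $f\equiv1/2$, and let $P_\delta$ be its law under the prior. The assumptions on the test and Pinsker's inequality give

$$\mathrm{TV}(P_0,P_\delta)\ge3/8,\qquad \mathrm{KL}(P_0,P_\delta)\ge1/4. \tag{16}$$

*Part 1.* Take $\delta=1/2$. The two experiments can be coupled so that they agree until a slab with $\xi_i=1$ is sampled. Hence $3/8\le na=6n(2\rho)^r$.

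*Part 2.* Take $\delta=12^{1/r}\rho$, so that $a=1/2$. By convexity of the divergence, $1/4\le n\delta^2/(2\sigma^2)$.

*Part 3.* Regard $(Y_t-1/2)/\sigma$ as the increment over $[t-1,t]$ of a Brownian motion with drift $(f(X_t)-1/2)/\sigma$. Revealing the whole path can only increase the divergence, so we work in this larger experiment.

Let $n_i$ be the number of design points in slab $i$, and put $V_i=n_i\delta^2/\sigma^2$. Under $P_0$, the likelihood ratio process of $\frac12+\delta\psi_i$ is $L_i=\exp(W_i-\frac12\langle W_i\rangle)$, where $W_i$ is a continuous martingale whose terminal quadratic variation is $V_i$. The slabs are disjoint, so

$$\mathrm{KL}(P_0,P_\delta)\le\sum_i\mathrm E_0\big[-\log\{1-a+aL_i(n)\}\big].$$

Let $R_i$ be the event that $L_i$ reaches $2$. Let $\tilde L_i$ be the terminal value of $L_i$ stopped at that time. Then $\mathrm E_0\tilde L_i=1$, and the Itô isometry gives $\mathrm E_0(\tilde L_i-1)^2\le4\mathrm E_0V_i$.

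For $a\le1/2$ we have $\log\{(1+a)/(1-a)\}\le3a$, and for $x\ge-1/2$ we have $-\log(1+x)\le-x+x^2$. Hence

$$\mathrm E_0\big[-\log\{1-a+aL_i(n)\}\big]\le\mathrm E_0\big[-\log\{1+a(\tilde L_i-1)\}\big]+3aP_0(R_i)\le4a^2\mathrm E_0V_i+3aP_0(R_i).$$

On $R_i$, either $V_i\ge1$, or $W_i$ reaches $\log2$ before its quadratic variation reaches $1$. The Burkholder–Davis–Gundy inequality with exponent $4$ gives $P_0(R_i)\le C\,\mathrm E_0\min(1,V_i)^2$ for an absolute constant $C$. With $a=6\rho^2/\delta^2$, (16) becomes

$$\frac14\le\frac{144\rho^4n}{\sigma^2\delta^2}+\frac{C\rho^2}{\delta^2}\sum_i\mathrm E_0\min(1,n_i\delta^2/\sigma^2)^2. \tag{17}$$

We may assume $\rho\le\sqrt{\log n/n}$. Apply (17) with $\delta=2^{-k}$ for $1\le k\le\frac12\log_2(1/\rho)$. The first term is at most $144\rho^3n/\sigma^2$, which is less than $1/8$ for large $n$. The law of the $n_i$ under $P_0$ does not depend on $k$. For $n_i\ge1$, put $u_k=n_i4^{-k}/\sigma^2$. Then

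$$\sum_k4^k\min(1,u_k)^2=\frac{n_i}{\sigma^2}\sum_k\min(u_k,1/u_k)\le\frac{8n_i}{3\sigma^2}.$$

Summing (17) over $k$ and using $\sum_in_i=n$, we get $\lfloor\frac12\log_2(1/\rho)\rfloor\le C'n\rho^2/\sigma^2$ for an absolute constant $C'$. Since $\log(1/\rho)\ge\frac13\log n$ for large $n$, it follows that $\rho\ge c\sqrt{\log n/n}$. ∎
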